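# Serial Exploration in Multi-agent RMax: Tight Lower Bounds and an Optimism Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MARMax and MAVMax search for a good joint action in a multi-agent multi-armed bandit by acting optimistically until every component of the chosen action has $m$ samples. With $\rho$ local reward functions of at most $A^c$ entries each, they stop within $m\rho A^c$ pulls, while experiments suggest $mA^c$. We show that the larger bound is asymptotically exact, including its leading constant. Its order is attained on every connected bounded-degree coordination graph with distinct groups of size $c\ge2$, for large $A$ and suitable action sets of unequal sizes.

We then allow any $m$, any stopping rule and any recommendation rule. On every connected pairwise graph of bounded degree, with $A$, $\rho$ and $1/\varepsilon$ large, the best worst-case sample complexity at constant confidence is $\Theta(A^2\min\{\rho,1/\varepsilon\}/\varepsilon^2)$. This holds for MAVMax with any tie-breaking and for MARMax with lexicographic tie-breaking.

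More optimism removes the slowdown. If each function overlaps at most $D$ others, valuing unknown entries above $D+1$ times the maximum reward makes MARMax stop within $(D+1)mA^c$ pulls. This threshold is sharp on chains and square grids, where it equals 3 and 7.

## KEYWORDS

lower bounds, PAC bounds, multi-agent multi-armed bandits, best-arm identification, RMax

## 1 INTRODUCTION

Consider a long road with a traffic light at every junction. The flow on each segment depends on the timing plans of the lights at its two ends. One day of operation tests a pair of plans on every segment at once, so tuning a thousand lights should take about as long as tuning ten. A learner that tries something new on only one segment per day loses this advantage.

Such problems are *multi-agent multi-armed bandits (MAMABs)* [4]. Bargiacchi et al. [3] proposed two best-arm identification algorithms for them: MARMax, and a version with tempered optimism, MAVMax. Their bound of $m\rho A^c$ pulls allows for the possibility that each pull explores a single entry. They observed about $mA^c$ pulls in experiments, and suggested that the bound could be improved. They also stated a sample complexity of $O(A^c\ln(2/\delta)/\varepsilon^2)$.

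In this paper, we determine how far these bounds can be improved.

- **Stopping time.** For $c\ge2$, the bound $m\rho A^c$ cannot be lowered by any constant factor (Theorem 3.2). For large $A$, every connected bounded-degree graph with distinct groups of size $c$ admits action sets and rewards that force $\Omega(m\rho A^c)$ pulls, however ties are broken (Theorem 3.3).
- **Optimism.** Suppose in addition that at least half of the reward functions have the maximum overlap $D$. If unknown entries are valued at $R$ times the maximum reward, the factor $\rho$ is present for $1\le R<D+1$ and absent for $R>D+1$ (Corollary 3.5).
- **Sample complexity.** The value of $m$ prescribed in [3] does not give a PAC guarantee in general (Lemma 4.1). On large connected pairwise graphs of bounded degree with large $A$, the best repair of $m$, the stopping rule and the recommendation has worst-case rate $\varepsilon^{-3}$ (Theorems 4.5 and 4.6). For MARMax, this lower bound assumes lexicographic tie-breaking.

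## 2 BACKGROUND

**Definition 2.1.** A MAMAB has $N$ agents, each with at most $A$ actions, and $\rho$ local reward functions, which we call *tables*.

- A table has a *scope* of at most $c$ agents, and one *entry* for each local joint action of its scope.
- A joint action $\mathbf a$ selects one entry per table. Pulling it reveals an independent reward in $[0,1]$ from each selected entry.
- An entry $z$ has mean $\mu(z)$ and *loss* $\ell(z)=1-\mu(z)$.

Functions of entries extend to joint actions by summation. As in [3], agents may have different numbers of actions, and $\mathbf a$ is *$\varepsilon$-optimal* if $\mu(\mathbf a)\ge\max_{\mathbf b}\mu(\mathbf b)-\varepsilon\rho$.

Two tables *meet* if their scopes intersect, and $D$ is the largest number of other tables that a table meets. The coordination graph is *connected* if the bipartite incidence graph of agents and tables is connected.

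Suppose entry $z$ has $n(z)$ samples with sum $q(z)$. It is *known* if $n(z)\ge m$, and its estimator is then $\hat\mu(z)=q(z)/n(z)$. An unknown entry has estimator

$$
\hat\mu(z)=R\quad\text{in MARMax}(R),\qquad
\hat\mu(z)=\frac{q(z)+m-n(z)}{m}\quad\text{in MAVMax}.
$$

Here $R\ge1$, and the MARMax of [3] is MARMax$(1)$. Each algorithm pulls a joint action that maximises $\hat\mu$, or equivalently minimises $\hat\ell=1-\hat\mu$. The *original stopping rule* returns this action once all its entries are known. Initially all joint actions tie, so the random first pull in [3] is a case of tie-breaking.

We use three immediate facts.

**(F1)** An entry is pulled at most $m$ times while unknown. The original rule therefore stops within $m\rho A^c$ pulls.

**(F2)** With deterministic rewards, $\hat\ell(z)\le\ell(z)$, with equality on known entries. The original rule thus cannot stop while $\min_{\mathbf a}\hat\ell(\mathbf a)<\min_{\mathbf a}\ell(\mathbf a)$.

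**(F3)** For MARMax and MAVMax, an entry with a deterministic reward satisfies $m\hat\ell(z)=\ell(z)\phi(n(z))$, where

$$
\phi(j)=m\,\mathbf 1[j\ge m]\quad\text{for MARMax},\qquad
\phi(j)=\min\{j,m\}\quad\text{for MAVMax}.
$$

In particular, an *idle* table, whose rewards all equal 1, always contributes zero estimated loss.

## 3 STOPPING TIME OF MULTI-AGENT RMAX

This section uses the original stopping rule. Each construction contains many *decoys*, entries that must all become known before the algorithm can stop. Pulling several decoys together requires other costly entries, which the algorithm learns to avoid first.

### 3.1 Binary Chain

Take binary agents $0,\dots,\rho$, with $\rho\ge2$ and one table per consecutive pair. This is the graph of the 0101-Chain benchmark. Rewards are deterministic. Every entry $(0,1)$ is a decoy with loss $1/m$. Every entry $(1,0)$ has loss 1, as do $(1,1)$ in the first table and $(0,0)$ in the last. All other losses are zero.

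Every joint action has loss at least $1/m$. While some decoy is unknown, the action $0\cdots01\cdots1$ through it has a smaller estimated loss. During this period MAVMax cannot stop. It also pulls each entry $(1,0)$ at most once, since one sample raises its estimated loss to $1/m$. A joint action contains at most one more $(0,1)$ than $(1,0)$. Summing over the period shows that the number of pulls $n$ satisfies $m\rho\le n+\rho$.

In contrast, any $\mathbf a$ and its bitwise sums with $111\cdots$, $0101\cdots$ and $1010\cdots$ partition the entries. MARMax may pull each of these four actions $m$ times in turn, because an entirely unknown action is a maximiser. Tempering can therefore cost a factor of order $\rho$.

**Proposition 3.1.** *On this chain, MAVMax makes at least $(m-1)\rho$ pulls under every tie-breaking rule. MARMax makes at most $4m$ under a suitable one.*

### 3.2 Selector

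We next obtain the leading constant. Let $k\ge c\ge2$ and $A\ge Q=\binom kc$. Agents $1,\dots,k$ have actions $0,\dots,A-1$. One further agent, the selector, chooses a $c$-element set $S\subseteq\{1,\dots,k\}$. There are $\rho=Q+k$ deterministic tables.

- Each agent $i$ shares a table with the selector. Its loss is 0 if the statements $a_i\ne0$ and $i\in S$ are both true or both false. The other entries are *barriers*, with loss 1.
- Each $c$-element subset of $\{1,\dots,k\}$ has a table. Entries in which all $c$ actions are nonzero are decoys, with loss 1. The others have loss 0.

A joint action without barriers contains exactly one decoy, and every decoy lies in such an action. The optimal loss is thus 1, while the minimum estimated loss is below 1 as long as some decoy is unknown. During this period, MARMax and MAVMax neither stop nor pull a known barrier.

There are at most $kQA$ barriers, so at most $mkQA$ of these pulls contain one. Each contains at most $Q$ decoys. Hence

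$$
n\ge mQ(A-1)^c-mkQ^2A .
$$

Divided by $m\rho A^c$, the right side tends to $Q/(Q+k)$ as $A\to\infty$. This ratio tends to 1 as $k\to\infty$, which proves the following.

**Theorem 3.2.** *For every $c\ge2$ and $\eta>0$, there are deterministic MAMABs with arbitrarily large $\rho$ on which MARMax and MAVMax make at least $(1-\eta)m\rho A^c$ pulls, for every $m$ and every tie-breaking rule.*

### 3.3 Pointer Tree

We now fix the graph and allow more optimism. Assume that the graph is connected, that its scopes are distinct and have size $c\ge2$, and that $h$ tables each meet at least $d\ge1$ others. Let $1\le R<d+1$ and $A\ge D+2$, and put

$$
B=A-D-1,\qquad \gamma=1-\frac{R-1}{d}\in(0,1].
$$

**Actions.** Among these $h$ tables, greedily choose a set $\mathcal S$ of disjoint *selected* tables such that no table meets two of them. Each choice excludes at most $D^2$ others, so $|\mathcal S|\ge h/(D^2+1)$.

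Fix a spanning tree $\mathcal T$ of the incidence graph. Give each agent one *plain* action for each table adjacent to it in $\mathcal T$, and say that this action *points* to that table. An agent has at most $D+1$ plain actions. Each agent in a selected table $f$ also gets $B$ *active* actions, all pointing to the first table on its path to $f$ in $\mathcal T$.

A decoy is an entry of a selected table in which all agents are active. There are $|\mathcal S|B^c$ decoys, and we call the other entries *ordinary*. An unselected table has an agent outside all selected scopes, because it meets at most one of them and is not contained in it. Every ordinary entry therefore uses a plain action, so there are at most $\rho c(D+1)A^{c-1}$ ordinary entries.

**Charges.** If $p_e$ agents point to table $e$, its *charge* is

$$
\chi_e=p_e-\deg_{\mathcal T}(e)+1\in\{1-c,\dots,1\}.
$$

The charge depends only on the entry of $e$, and decoys have charge 1. Since $\mathcal T$ has $N+\rho-1$ edges, every joint action satisfies

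$$
\sum_e\chi_e=N-(N+\rho-1)+\rho=1. \tag{1}
$$

A joint action with $k$ decoys consequently has at least $(k-1)/(c-1)$ tables of negative charge.

**Losses.** Rewards are deterministic. Table $e$ incurs loss $\gamma$ whenever $\chi_e\ne0$. Suppose a selected table $f$ meets $d_f$ other tables. Each of those incurs an additional *toll* $(R-1)/d_f$ whenever some agent that it shares with $f$ is active.

A table pays at most one toll, and $d_f\ge d$, so all losses lie in $[0,1]$. The tolls around a decoy sum to $R-1$. They exactly cancel its estimated loss $1-R$ while it is unknown.

**Counting pulls.** By (1), every joint action has loss at least $\gamma$. Given an unknown decoy in $f$, extend it by letting every other agent play its plain action towards $f$. All other tables then have charge zero, so this joint action has estimated loss at most zero. By (F2), MARMax$(R)$ cannot stop until all decoys are known.

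Consider a pull in this period with $k$ unknown decoys and $s$ unknown ordinary entries. Each unknown ordinary entry underestimates its loss by at most $R$. Adding the negative charges, the tolls and the decoy estimates gives

$$
0\ \ge\ \hat\ell(\mathbf a)\ \ge\ \gamma\frac{k-1}{c-1}+k(R-1)+k(1-R)-Rs .
$$

Therefore

$$
k\le1+\frac{(c-1)R}{\gamma}\,s. \tag{2}
$$

For $R=1$, MAVMax also satisfies (2). In that case $\gamma=1$ and there are no tolls. The extension of an unknown decoy has estimated loss below 1, so MAVMax cannot stop and pulls no known entry of negative charge. Thus $s\ge(k-1)/(c-1)$.

Sum (2) until the last decoy becomes known. The values of $k$ sum to $m|\mathcal S|B^c$. By (F1), those of $s$ sum to at most $m\rho c(D+1)A^{c-1}$. We obtain:

**Theorem 3.3.** *Consider a connected coordination graph with distinct scopes of size $c\ge2$, in which $h$ tables each meet at least $d\ge1$ others. Let $1\le R<d+1$, $A\ge D+2$ and $\gamma=1-(R-1)/d$. There are action sets of size at most $A$ and deterministic rewards on which MARMax$(R)$ makes at least*

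$$
m\left(\frac{h\,(A-D-1)^c}{D^2+1}-\frac{c^2(D+1)R}{\gamma}\,\rho A^{c-1}\right)
$$

*pulls, for every $m$ and every tie-breaking rule. The bound with $R=1$ also holds for MAVMax.*

For the original algorithms and $\rho\ge2$, we may take $d=1$ and $h=\rho$. For fixed $c$ and $D$, the bound is then $\Omega(m\rho A^c)$ once $A$ exceeds a constant independent of $\rho$.

### 3.4 Optimism Threshold

The tolls can absorb at most one unit of optimism per neighbouring table. No other construction can absorb more.

Let $R>D+1$, with arbitrary stochastic rewards, and suppose table $e$ has an unknown entry $z$. Consider a joint action that uses only known entries in $e$ and in the tables that meet $e$. These tables contribute at most $D+1$ to its estimate. Switching the scope of $e$ to $z$ raises their contribution to at least $R$ and changes no other table. The action is therefore not a maximiser.

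So, while $e$ has an unknown entry, every pull uses an unknown entry of these at most $D+1$ tables. Applying (F1) gives:

**Theorem 3.4.** *If $R>D+1$, MARMax$(R)$ stops within $(D+1)mA^c$ pulls on every MAMAB, under every tie-breaking rule. If it is run for that many pulls, all entries are known.*

Combining this with Theorem 3.3 for $d=D$ locates the threshold.

**Corollary 3.5.** *Fix $c\ge2$, $D\ge1$ and $R\ge1$. Consider any connected graph with distinct scopes of size $c$ in which at least half of the tables attain the maximum overlap $D$. For $A$ large in terms of $c,D,R$, the worst-case stopping time of MARMax$(R)$ over action sets and rewards is*

$$
\Theta(m\rho A^c)\ \text{ if }R<D+1,\qquad O(mA^c)\ \text{ if }R>D+1 .
$$

*The threshold is 3 on long chains and 7 on large square grids.*

## 4 SAMPLE COMPLEXITY OF MULTI-AGENT RMAX

One might blame Section 3 on a cautious stopping rule. We now show that the collected samples can themselves be insufficient.

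An *RMax learner* chooses $m$ knowing the graph, the action sets and $\varepsilon$. It pulls joint actions as MARMax or MAVMax does. Its tie-breaking, stopping and recommendation rules may be randomised and may use the entire history. It *succeeds within $n$ pulls* if, for all reward distributions, with probability at least $2/3$ it stops within $n$ pulls and recommends an $\varepsilon$-optimal action. By Markov's inequality, a PAC learner with $\delta\le1/6$ and expected stopping time at most $n/6$ meets this definition.

Tie-breaking is *lexicographic* if every pull after the first is the first maximiser in a fixed lexicographic order. Variable elimination behaves this way when its elimination order is fixed and each agent takes its first best response.

### 4.1 Unlucky Entries

We first rule out small $m$. Suppose there are $k\ge100$ pairwise disjoint tables with at least two entries each. Put $\theta=32\varepsilon\rho/k$, and assume $\theta\le1/2$ and $m\le1/(128\theta^2)$.

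In each of these tables, one designated entry has Bernoulli rewards with mean $1/2+\sigma\theta$, where the signs $\sigma$ are independent and uniform. Its other entries have deterministic reward $1/2$. All remaining tables are idle.

Let $E$ be the event that the first $m$ samples of a designated entry average less than $1/2$. On $E$, that entry is never pulled again, since the other estimators in its table are at least $1/2$. Write $P_\pm$ for the two laws of these samples. A fair coin gives $E$ probability at least $1/4$. The divergence from $\mathrm{Ber}(1/2+\theta)$ to a fair coin is at most $4\theta^2$, so Pinsker's inequality gives

$$
p:=P_+(E)\ge\tfrac14-\theta\sqrt{2m}\ge\tfrac18 .
$$

Each sequence in $E$ is at least as likely under $P_-$ as under $P_+$. We can therefore generate the samples as follows. Independently of its sign, a table is *blind* with probability $p$, and its first $m$ samples then come from $P_+(\cdot\mid E)$. Otherwise they come from the normalised remainder of $P_\sigma$.

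The signs of blind tables do not affect the run. On each blind table, the recommendation thus loses $\theta$ with probability $1/2$, independently. (If the learner never stops, assign it an arbitrary recommendation.) The number of these errors is binomial with parameters $k$ and $p/2\ge1/16$.

By Chernoff's bound, there are more than $k/32$ errors with probability at least $1-e^{-k/128}>1/2$. They cost more than $\theta k/32=\varepsilon\rho$. Averaging over the signs yields:

**Lemma 4.1.** *Suppose there are $k\ge100$ disjoint tables with at least two entries each, and $\theta=32\varepsilon\rho/k\le1/2$. Every RMax learner with $m\le1/(128\theta^2)$ fails with probability above $1/2$ on some rewards, however long it runs.*

Lemma 3.2 of [3] prescribes $m=\lceil\ln(2/\delta)/(2\rho\varepsilon^2)\rceil$, which equals 1 for large $\rho$. Its guarantee therefore fails on long chains for small $\varepsilon$ and $\delta\le1/2$. The derivation there applies Hoeffding's inequality to a joint action chosen from the same samples.

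Applying Lemma 4.1 to the selected tables of Theorem 3.3 gives the cost of correcting $m$ alone.

**Corollary 4.2.** *Fix $c\ge2$ and $D$, and let $A$, $\rho$ and $1/\varepsilon$ be sufficiently large. Every connected graph with distinct scopes of size $c$ and overlap at most $D$ has action sets on which MARMax and MAVMax, with the original stopping rule, need $\Omega(\rho A^c/\varepsilon^2)$ pulls to succeed.*

### 4.2 Hidden Entries

We now show that large $m$ delays the discovery of good entries, whatever the stopping rule. The learner is MAVMax with any tie-breaking, or MARMax with lexicographic tie-breaking. The tables are the edges of a connected simple graph of maximum degree at most $\Delta$, where $\Delta\ge2$. We take $A$, $\rho$ and $1/\varepsilon$ to exceed a sufficiently large constant depending on $\Delta$.

**Gadgets.** Put $L=\min\{N,\lfloor1/(4\Delta^2\varepsilon)\rfloor\}$. Since $N\ge2\rho/\Delta$, we have $L=\Omega(\min\{\rho,1/\varepsilon\})$.

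Root a spanning tree and repeatedly remove a minimal rooted subtree with at least $L$ vertices. Each piece has at most $\Delta L$ vertices, and fewer than $L$ vertices remain. The number of pieces $g\ge1$ satisfies

$$
g\ge\frac{N}{2\Delta L}\ge\frac{\rho}{\Delta^2L}\ge4\varepsilon\rho. \tag{3}
$$

In each piece, let $uv$ be the edge from a centroid to its largest branch. Both sides have at least $L/(2\Delta)$ vertices. Starting at $u$ and moving away from $v$, step twice to a child with the largest subtree, reaching $x$ and then $x'$. The subtree at $x'$, together with the edge $xx'$, is the left *sink*. Define $y$ and the right sink from $v$ in the same way. Each sink has at least $L/(2\Delta)^3$ edges.

A *gadget* consists of the two sinks and the path $x,u,v,y$ between them. Tables not belonging to a gadget are idle, and agents outside the gadgets get two actions each. Every pull therefore minimises the estimated loss of each gadget separately.

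**Sinks.** Consider a left sink with $s$ edges; right sinks are symmetric. Greedily select disjoint edges other than $xx'$ so that no sink edge meets two of them. This gives at least $(s-1)/(2\Delta^2)\ge s/(4\Delta^2)$ edges.

Each agent other than $x$ has one action pointing to each incident sink edge. The endpoints of a selected edge get $A-\Delta$ extra actions pointing to that edge. Agent $x$ has two actions: *on*, which points to $xx'$, and *off*, which points nowhere.

A sink edge has deterministic loss 0 if exactly one endpoint points to it, and loss 1 otherwise. Decoys are entries in which both endpoints use extra actions. Barriers are entries in which neither endpoint points to the edge. Counting pointers as in (1) shows:

- Every configuration contains at most one more decoy than barriers.
- With $x$ on, the sink has loss at least 1. Every decoy extends to a configuration with $x$ on and no other loss.
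- With $x$ off, pointing towards $x$ gives loss 0.

Each edge has at most $\Delta A$ barriers. Let $M$ be the minimum, over all sinks, of the number of decoys minus the number of barriers. For $A\ge32\Delta^3$, this difference is at least $s((A-\Delta)^2/(4\Delta^2)-\Delta A)\ge sA^2/(32\Delta^2)$. Hence

$$
M\ge\frac{LA^2}{256\Delta^5}>20A. \tag{4}
$$

**The central path.** Agents $u$ and $v$ have actions $0,\dots,A-1$. Table 1 gives the deterministic losses, and table $vy$ mirrors table $xu$.

| Table | Other agent | $u=0$ | $u\ne0$ |
|---|---|---|---|
| $xu$ | $x$ on | 0 | 1/2 |
| $xu$ | $x$ off | 1 | 1/2 |
| $uv$ | $v=0$ | 1 | 0 |
| $uv$ | $v\ne0$ | 0 | 1 |

*Table 1: Losses on the central path, before a secret is planted.*

The $4(A-1)$ entries of loss $1/2$ are *guards*. The $(A-1)^2$ entries of $uv$ with $u,v\ne0$ are *hidden*. We plant a *secret* by changing the loss of one hidden entry to zero.

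The left side, consisting of its sink and table $xu$, costs at least 1 if $u=0$ and at least $1/2$ otherwise. The right side is symmetric. Using the secret with both sinks off achieves total loss 1, while every configuration without the secret costs at least $3/2$. Optimism will favour paying one guard and switching on the opposite sink, which looks almost free for a long time.

**Sinks are learned slowly.** Call $m\hat\ell$ the *weight*. Let $\lambda_t$ be the minimum weight of a sink that is switched on, after $t<mM$ pulls, and put $j=\lfloor t/M\rfloor$. Set $k=j+1$ for MAVMax and $k=m$ for MARMax. In both cases,

$$
t<kM,\qquad \phi(j)=\phi(k-1)<\phi(k).
$$

While some decoy has fewer than $k$ samples, the sink has a configuration of weight at most $\phi(k-1)$ for either action of $x$. Every pull minimises the sink's weight given that action. It therefore uses no barrier that already has $k$ samples.

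Suppose all decoys first have at least $k$ samples after $t'$ pulls. Each barrier has at most $k$ samples at that time. Summing the first sink property over these pulls gives

$$
k\cdot\#\text{decoys}\le t'+k\cdot\#\text{barriers},
$$

so $t'\ge kM>t$. Some decoy thus has fewer than $k$ samples at time $t$, which proves:

**Lemma 4.3.** *For $t<mM$, every sink satisfies $\lambda_t\le\phi(\lfloor t/M\rfloor)$.*

**Few hidden entries are tried.** Consider a gadget with no secret. Suppose pull $t+1$ uses a hidden entry, where $t<mM/4$, and put $j=\lfloor t/M\rfloor<m/4$. Let $F$, $H$ and $F'$ be the weights of its left side, hidden entry and right side.

The learner could instead set $u=0$ and switch on the left sink, replacing $F+H$ by that sink's $\lambda_t$. Hence $F+H\le\phi(j)$, and likewise $H+F'\le\phi(j)$. The gadget's weight is at most $2\phi(j)$.

We claim that this weight is zero. For MARMax this follows from $j<m$. For MAVMax, weights never decrease, so every earlier pull also had gadget weight at most $2j$. Every pull uses a guard or the entry $(u,v)=(0,0)$. There are at most $4A$ such entries, each with loss at least $1/2$. Since $4j<m$, each could be used only while it had at most $4j$ samples. Therefore

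$$
jM\le t\le4A(4j+1).
$$

By (4), this forces $j=0$, which proves the claim.

Under MAVMax, every pull of a hidden entry in this period thus uses a left guard for the first time. There are at most $2(A-1)$ such pulls.

Under MARMax, every such pull uses an unknown left guard. There are at most $2m(A-1)$ of them, so at most $2(A-1)$ hidden entries become known. The set of known guards and hidden entries therefore changes at most $6(A-1)$ times.

Fix this set and the actions of $x$ and $y$. In a pull of gadget weight zero, any hidden entry that is unknown and has two unknown guards can replace the one used, without changing the estimate. Lexicographic tie-breaking always takes the first such entry. Allowing for the arbitrary first pull, at most $4(6(A-1)+1)+1\le24A$ distinct hidden entries are used. We have shown:

**Lemma 4.4.** *In a gadget with no secret, the first $\lfloor mM/4\rfloor$ pulls use at most $24A$ distinct hidden entries.*

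**The secrets remain unknown.** Plant an independent uniform secret in every gadget. Choose one gadget, and fix the other secrets and the learner's randomness. Run the learner for at most $\lfloor mM/4\rfloor$ pulls with the chosen secret removed. It pulls or recommends at most $24A+1$ hidden entries of that gadget.

If the secret is not among these, the actual run is identical up to that time. The probability of stopping by then and recommending this secret is thus at most $(24A+1)/(A-1)^2\le1/8$.

By Markov's inequality, the probability of stopping by then with at least half of the secrets is at most $1/4$. A recommendation with fewer than half loses more than $g/4\ge\varepsilon\rho$, by (3). Success therefore requires $n>mM/4$.

Finally, the selected edges of all sinks are disjoint, and by (3) there are at least $\rho/(16\Delta^7)$ of them. Lemma 4.1, applied to the same action sets, forces $m=\Omega(1/\varepsilon^2)$. Together with (4), this proves the main lower bound.

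**Theorem 4.5.** *For every $\Delta\ge2$ there is a constant $C$ with the following property. Let the tables be the $\rho$ edges of a connected simple graph of maximum degree at most $\Delta$, and let $A,\rho,1/\varepsilon\ge C$. There are action sets of size at most $A$ on which success requires*

$$
n\ \ge\ \frac{A^2\min\{\rho,1/\varepsilon\}}{C\,\varepsilon^2}
$$

*pulls, for every RMax learner that uses MAVMax with any tie-breaking or MARMax with lexicographic tie-breaking.*

For $c>2$, add $c-2$ private agents with $A$ actions to each selected edge, without changing its losses. This multiplies the number of decoys by $A^{c-2}$, and the number of barriers by at most that factor. The same proof gives examples with $A^c$ in place of $A^2$.

### 4.3 A Matching Upper Bound

Consider any MAMAB and $0<\varepsilon\le1$. Put $m=\lceil900/\varepsilon^2\rceil$ and $\eta=m^{-1/2}$. Run MARMax$(R)$ or MAVMax for $n\ge mA^c$ pulls, and recommend $\mathbf a_\tau$ for a uniform $\tau\in\{1,\dots,n\}$. For MAVMax, read $R=1$ below.

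Draw each entry's samples in advance, and let $\bar X_j(z)$ be the mean of the first $j$. Its estimator is always at least $\inf_{j\ge m}\bar X_j(z)$. For an optimal action $\mathbf a^*$, define

$$
U=\sum_{z\in\mathbf a^*}\ \sup_{j\ge m}\big(\mu(z)-\bar X_j(z)\big)_+ .
$$

Then $\hat\mu(\mathbf a_t)\ge\hat\mu(\mathbf a^*)\ge\mu(\mathbf a^*)-U$. Sample means form a reverse martingale, and $\bar X_m$ has variance at most $1/(4m)$. Doob's $L^2$ inequality gives $\mathbb EU\le\eta\rho$.

Let $u_t$ be the number of unknown entries in $\mathbf a_t$. Let $V_t$ be the sum of $(\hat\mu(z)-\mu(z)-\eta)_+$ over its known entries. Then

$$
\mu(\mathbf a^*)-\mu(\mathbf a_t)\le U+\eta\rho+V_t+Ru_t. \tag{5}
$$

Each pair of an entry and a sample count contributes to at most one $V_t$. Hoeffding's inequality therefore gives

$$
\mathbb E\sum_tV_t\le\rho A^c\sum_{j\ge1}\int_\eta^\infty e^{-2js^2}\,ds
\le\rho A^c\int_\eta^\infty\frac{ds}{2s^2}=\frac{\rho A^c}{2\eta}.
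$$

It follows that $\mathbb E[U+\eta\rho+V_\tau]\le\frac52\eta\rho\le\varepsilon\rho/12$. This sum exceeds $\varepsilon\rho/2$ with probability at most $1/6$.

By (F1), $\sum_tu_t\le m\rho A^c$. Since $u_t$ is an integer,

$$
P\big(u_\tau>\varepsilon\rho/2\big)\le\frac{m\rho A^c}{n\max\{1,\varepsilon\rho/2\}}
=\frac{mA^c\min\{\rho,2/\varepsilon\}}{n}.
$$

If $R>D+1$, Theorem 3.4 gives $P(u_\tau>0)\le(D+1)mA^c/n$ instead. Choosing $n$ to make the relevant probability at most $1/6$ and applying (5) yields:

**Theorem 4.6.** *Let $0<\varepsilon\le1$ and $m=\lceil900/\varepsilon^2\rceil$, and recommend a uniformly random one of the first $n$ pulls. On every MAMAB and under every tie-breaking rule, the recommendation is $\varepsilon$-optimal with probability at least $2/3$ for*

- *MARMax and MAVMax, with $n=\lceil6mA^c\min\{\rho,2/\varepsilon\}\rceil$;*
- *MARMax$(R)$ for $R>D+1$, with $n=6(D+1)mA^c$.*

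Theorem 4.5 is therefore tight up to a factor depending only on $\Delta$. For bounded $D$, increasing the optimism recovers the rate $O(A^c/\varepsilon^2)$.

### 4.4 Discussion

Theorems 3.2, 3.3 and 4.5 use action sets of unequal sizes, with one value of $m$ for all tables as in [3]. Small tables become known early and then restrict which entries of the large tables are pulled together.

Unequal sizes are necessary for a bound on chains that covers every tie-breaking rule of MARMax. If all agents have $A$ actions, the $A^2$ joint actions $(i,j,i,j,\dots)$ partition the entries, and pulling them in turn finishes within $mA^2$ steps. Proposition 3.1 shows that equal sizes do not protect MAVMax.

Some restriction on MARMax's tie-breaking is also necessary in Theorem 4.5. All joint actions tie during its first $m$ pulls. With very large $m$ and unrestricted tie-breaking and stopping, it could imitate any algorithm.

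Our lower bounds concern worst-case rewards, so they are consistent with the benchmark results of [3].

## 5 RELATED WORK

Regret minimisation in MAMABs has been studied with upper confidence bounds [4] and Thompson sampling [7, 14]. Vannella et al. [13] give an instance-specific lower bound for identifying the exact best joint action, and an algorithm that matches a tractable approximation of it. These results do not address the stopping time of MARMax or MAVMax. We know of no earlier lower bounds specific to these two algorithms.

A MAMAB is also a combinatorial semi-bandit. The regret bound of Audibert et al. [1] is $O(\rho\sqrt{A^cn})$ in our notation, so recommending a random pull of their algorithm succeeds within $O(A^c/\varepsilon^2)$ steps. That rate is therefore already known to be achievable, and the extra factor in Theorem 4.5 is a cost of RMax exploration.

The closest negative results show that optimism can be suboptimal for asymptotic regret. Lattimore and Szepesvári [8] prove this for linear bandits, and Wagenmaker et al. [15] for semi-bandits. We share their idea that an optimistic learner avoids informative actions that look suboptimal. Our bounds concern finite-time identification, hold on prescribed graphs, and have matching upper bounds. Lemma 4.1 uses the familiar failure of greedy learning after unlucky initial samples; see, for example, [2].

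RMax [5] and V-MAX [9] are the sequential predecessors of the two algorithms. The standard RMax bound on the number of non-near-optimal steps in an MDP is also cubic in $1/\varepsilon$ [11], and Section 4.3 borrows its counting of visits to unknown entries. Szita and Lőrincz [12] use very large initial values in factored MDPs. Our contribution on this point is the exact threshold for parallel exploration.

With deterministic rewards and $m=1$, MARMax on a chain is a form of lazy shortest-path search [6]. Marking one location by pointers along a tree is a standard device, used for example in Raymond's mutual exclusion algorithm [10].

## 6 CONCLUSION

We have shown that the bound of $m\rho A^c$ pulls for MARMax and MAVMax is asymptotically exact. On large connected pairwise graphs of bounded degree, with large $A$ and small $\varepsilon$, the best worst-case sample complexity of MAVMax and lexicographic MARMax is $\Theta(A^2\min\{\rho,1/\varepsilon\}/\varepsilon^2)$ at constant confidence. Raising the value of unknown entries above $D+1$ restores parallel exploration.

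Two questions remain. We proved the lower bound for arbitrary stopping rules only at the original level of optimism, and it may extend to part of the range $1<R<D+1$. It would also be useful to find conditions on the rewards under which the original algorithms provably stop in the $O(mA^c)$ pulls seen in experiments.

## REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and G. Lugosi. 2014. Regret in online combinatorial optimization. *Mathematics of Operations Research* 39, 1, 31–45.

[2] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. 2023. Bandit social learning under myopic behavior. In *NeurIPS*.

[3] E. Bargiacchi, R. Avalos, T. Verstraeten, P. Libin, A. Nowé, and D. M. Roijers. 2022. Multi-agent RMax for multi-agent multi-armed bandits. In *Adaptive and Learning Agents Workshop*.

[4] E. Bargiacchi, T. Verstraeten, D. M. Roijers, A. Nowé, and H. van Hasselt. 2018. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. In *ICML*, 482–490.

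[5] R. I. Brafman and M. Tennenholtz. 2002. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research* 3, 213–231.

[6] C. M. Dellin and S. S. Srinivasa. 2016. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. In *ICAPS*.

[7] T. Jin, H.-L. Hsu, W. Chang, and P. Xu. 2024. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. In *AAAI*.

[8] T. Lattimore and C. Szepesvári. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*.

[9] K. Rao and S. Whiteson. 2012. V-MAX: tempered optimism for better PAC reinforcement learning. In *AAMAS*, 375–382.

[10] K. Raymond. 1989. A tree-based algorithm for distributed mutual exclusion. *ACM Transactions on Computer Systems* 7, 1, 61–77.

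[11] A. L. Strehl, L. Li, and M. L. Littman. 2009. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research* 10, 2413–2444.

[12] I. Szita and A. Lőrincz. 2009. Optimistic initialization and greediness lead to polynomial time learning in factored MDPs. In *ICML*.

[13] F. Vannella, A. Proutiere, and J. Jeong. 2023. Best arm identification in multi-agent multi-armed bandits. In *ICML*.

[14] T. Verstraeten, E. Bargiacchi, P. J. K. Libin, J. Helsen, D. M. Roijers, and A. Nowé. 2020. Multi-agent Thompson sampling for bandit applications with sparse neighbourhood structures. *Scientific Reports* 10.

[15] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. 2021. Experimental design for regret minimization in linear bandits. In *AISTATS*.
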